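# Gradient Flow Needs a Projection to Learn Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient flow on the squared-error risk of a linear dynamical system can reach the boundary of the stability region in finite time, although the risk is infinite almost everywhere on that boundary. This happens from the zero initialization, for an open set of systems that satisfy the assumptions of Hardt, Ma and Recht with arbitrarily much room to spare. It also happens for every stable system, from almost every sufficiently large initial readout. For the finite-horizon risk, we give an example in which the flow crosses the boundary and never noticeably improves on the zero predictor.

## 1 Introduction

A recurrent model must stay stable while it is trained. One might expect the loss to enforce this: an unstable model makes unbounded errors on long sequences, and a descent method does not increase the loss. We ask whether this is true in the simplest setting.

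Consider a single-input single-output system of order $n$,
$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+\xi_t,$$
in controllable canonical form, with white input and independent noise. In the delay variable $w=1/z$, its transfer function is $G=s/q=\sum_{j\ge1}g_jw^j$, where
$$s(w)=c_nw+\dots+c_1w^n,\qquad q(w)=1+a_1w+\dots+a_nw^n .$$
The system is *stable* if $q$ has no zero in the closed unit disc. We fit a model $\theta=(\hat s,\hat q)$ of the same form, with transfer function $\hat G=\sum_j\hat g_jw^j$.

Following Hardt, Ma and Recht (2018), henceforth HMR, the *population risk* at horizon $T$ and the *idealized risk* are
$$f_T(\theta)=\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)(\hat g_j-g_j)^2,\qquad g(\theta)=\sum_{j\ge1}(\hat g_j-g_j)^2 .$$
We omit the noise variance and the feedthrough term, which do not interact with $\theta$.

HMR call a system *acquiescent* if $q$ maps a circle slightly larger than the unit circle into a truncated wedge around the positive real axis. The condition $|q-1|\le1/2$ on the unit circle is enough, with their parameters $\alpha=1-1/(11n)$ and $(\tau_0,\tau_1,\tau_2)=(1/2,2/5,2)$. Their Theorem 5.1 says that stochastic gradient descent learns such systems if every iterate is projected onto the acquiescent set. They suggest that the projection may be an artifact of the analysis, and leave its removal open.

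The suggestion is plausible. The only stable critical points of $g$ are global minima (Söderström and Stoica, 1982). Moreover, $g$ is infinite at a model with a pole on the unit circle, unless a zero cancels that pole exactly. So the question is whether the gradient flow
$$\dot\theta=-\tfrac12\nabla g(\theta)\tag{1.1}$$
can find such a cancellation by itself. We say that the flow *collides* if its maximal solution in the set $\Omega$ of stable models has a finite lifetime.

### 1.1 Our results

The flow collides under very favorable conditions. The *zero initialization* is $(\hat s,\hat q)=(0,1)$. A system of order $n$ is *minimal* if $s$ and $q$ are coprime and one of them has degree $n$.

**Theorem 1.1.** *For every $\gamma>0$ and all sufficiently large $n$, there are a nonempty open set $\mathcal U$ of minimal stable systems of order $n$ and a neighborhood $\mathcal V$ of the zero initialization with the following properties.*

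1. *Every system in $\mathcal U$ has $|s|\le\gamma$ and $|q-1|\le\gamma$ on the unit circle.*
2. *For every target in $\mathcal U$ and every initial point in $\mathcal V$, the flow (1.1) collides, and its risk does not tend to zero.*

Both the target and the initial model lie deep inside the acquiescent set. There is no noise and no step size to blame.

### 1.2 Large initializations

The targets in Theorem 1.1 are carefully constructed. If the initial readout is large, every target gives a collision.

**Theorem 1.2.** *Let $n\ge2$, and let $G$ be a stable system of any order. Let $\hat q_0$ be stable, and let $x_0$ be a numerator with at least two nonzero coefficients. There are $t_0,c>0$ such that, for all sufficiently large $R$, the flow (1.1) started at $(Rx_0,\hat q_0)$ collides before time $t_0$. Its risk remains at least $cR^2$.*

### 1.3 Finite horizons

On compact subsets of $\Omega$, $\nabla f_T$ converges uniformly to $\nabla g$. In the situations above, gradient descent on $f_T$ therefore brings the spectral radius arbitrarily close to $1$ when $T$ is large and the step is small. Since $f_T$ is a polynomial, its flow can also pass through the boundary, and the damage can be permanent.

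**Theorem 1.3.** *There are absolute constants $R,i_0,c>0$ for which the following holds. Let $n\ge3$, $i\ge i_0$ and $T=n+2i(n-1)$. Take the acquiescent target $G=w^n/(1+w^{n-1}/2)$, and run $\dot\theta=-\frac12\nabla f_T$ from $\hat q=1$, $\hat s=R(w-w^n/2)$. Then the model has spectral radius greater than $2^{1/(n-1)}$ at all times $t\ge3$, and*
$$f_T(\theta(t))\ge f^0-e^{-ci}\qquad\text{for all }t\ge0,$$
*where $f^0\ge0.9$ is the risk of the zero predictor.*

These results have limits. They concern gradient flow, not stochastic iterations. Theorem 1.1 is qualitative: $n$ is very large and the risk at the collision is tiny, so it does not exclude fast progress to moderate accuracy. Theorem 1.3 gives a constant loss in small dimension, but along one trajectory with a nonzero initial readout.

### 1.4 Related work

For linear quadratic regulation with full excitation, the cost does act as a barrier (Fazel et al., 2018). For dynamic controllers and filters, the cost is known not to be coercive (Tang et al., 2023; Umenberger et al., 2022). In rational approximation, Baratchart et al. (1991) eliminate the numerator, extend the resulting criterion smoothly to the boundary, and design their algorithm to handle trajectories that arrive there.

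The closest result is due to Liu (2026), from whom we take the word "collision". It shows that policy gradient flow for a regulator with rank-deficient excitation can hit the stability boundary in finite time, through a local analysis near a simple marginal mode. Our results are global. They follow the flow from the standard initialization, or from almost every large one, with white input and no assumption on how poles reach the circle.

For recurrent models, Miller and Hardt (2019) show divergence from an unstable initialization. Kamber and Parhi (2026) study how large learning rates favor finite-horizon minimizers of large spectral radius. Neither mechanism is present here.

### 1.5 Proof overview

A target $(s,q)$ of degree less than $n$ has many exact models $(su,qu)$. The shortest of them has a stable cancelled factor $u$ (compare Kumaresan, 1983), but the flow need not select the shortest one.

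In Section 3 we choose a target for which $u$ can be computed. It is uniformly close to $1$, yet one of its partial sums is negative at $w=1$. The construction uses Landau's classical example of a bounded function with large partial sums.

In Section 4 we raise the degree of the target by a sequence of ever smaller perturbations. Each one forces the flow to give up the top coefficient of $u$ while leaving the low coefficients almost unchanged. If the flow never collided, it would approach a model whose cancelled factor is close to the unstable partial sum. This argument needs estimates that hold all the way to the boundary, which we prove in Section 2.

Sections 5 and 6 prove Theorems 1.2 and 1.3. The first uses a Rayleigh quotient that would have to become negative. The second reduces to three variables.

### 1.6 Preliminaries

Integrals are over the unit circle with normalized measure. We write $\langle F,H\rangle=\int F\bar H$, with norm $\|\cdot\|$, and $\|\cdot\|_\infty$ for the supremum on the circle. The operator $P_{\ge j}$ keeps the frequencies $j$ and above.

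Let $\mathcal P$ be the real span of $w,\dots,w^n$, and let $\Pi$ be the projection onto these frequencies. The degree of a pair of polynomials is the larger of their degrees. From now on, $C$ and $c$ denote positive constants that may change from line to line.

If $\hat q$ is stable, its coefficients have absolute sum at most $2^n$. The Taylor coefficients of $1/\hat q$ are dominated by those of $(1-w)^{-n}$.

Write $E=\hat G-G$. For $(\sigma,\kappa)\in\mathcal P^2$ we have $dg[\sigma,\kappa]=2\langle E,(\sigma-\hat G\kappa)/\hat q\rangle$. Hence (1.1) reads
$$\dot{\hat s}=-\Pi\big(E/\bar{\hat q}\big),\qquad \dot{\hat q}=\Pi\big(E\bar{\hat G}/\bar{\hat q}\big).\tag{1.2}$$
For an exact model $\theta^*=(su,qu)$, the same formula gives the identity behind Lemma 3.3 of HMR:
$$dg[\theta-\theta^*]=2\int|E|^2\,\Re(qu/\hat q).\tag{1.3}$$

**Lemma 1.4.** *At a collision, $\theta(t)$ converges to a model with a cancelled pole on the unit circle. If the target is minimal of order $n$, then $\lim g(\theta(t))>0$.*

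*Proof.* Since $\int\|\dot\theta\|^2dt\le g(\theta(0))/2$, the flow has a limit $(\hat s,\hat q)$, which cannot lie in $\Omega$. Fatou's lemma gives $\|\hat s/\hat q-G\|^2\le\lim g<\infty$, so every pole on the circle is cancelled. If $\lim g=0$, then $\hat sq=s\hat q$. Minimality then forces $\hat q=q$, which is stable, a contradiction. ∎

## 2 The risk near the stability boundary

Let $\mathcal K=\{\theta\in\Omega:\|\hat s\|\le2^{n+1}\}$. This set is bounded but not closed. If $\|G\|\le1$ and the initial risk is at most $1$, the flow stays in $\mathcal K$, because $\|\hat s\|\le\|\hat q\|_\infty\|\hat G\|$.

We display the target $\Theta=(s,q)$ as a subscript, and measure progress by the *residual*
$$\operatorname{res}_\Theta(\theta)=\max_{1\le j\le2n}|\langle E,w^j/\hat q\rangle| .$$
Constants in this section may depend on $n$ and on a fixed stable target. They are uniform over nearby targets and over all of $\mathcal K$.

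**Lemma 2.1.** *On $\mathcal K$, the gradient and Hessian of $g_{\Theta'}-g_\Theta$, and the difference $\operatorname{res}_{\Theta'}-\operatorname{res}_\Theta$, are $O(\|\Theta'-\Theta\|)$.*

*Proof.* Up to a constant, $g_{\Theta'}-g_\Theta=-2\langle\hat G,G'-G\rangle$. The $j$th coefficient of $G'-G$ is at most $C\|\Theta'-\Theta\|e^{-cj}$. The coefficients of $1/\hat q$, of $\hat G$, and of the first two derivatives of $\hat G$ in $\theta$ grow only polynomially in $j$, uniformly on $\mathcal K$. ∎

### 2.1 A dual formula

Let $\Theta$ have degree $\nu$, and put
$$M=n+\nu,\qquad N=\hat sq-s\hat q,\qquad D=q\hat q .$$
Then $E=N/D$, and we identify $N$ with its coefficients at $w,\dots,w^M$.

We use the Gohberg–Semencul formula (1972), in the following form. For a stable $D$ of degree at most $M$ with $D(0)=1$, the matrix $(\langle w^i/D,w^j/D\rangle)_{i,j=1}^M$ has inverse
$$S(D)=T_1T_1^\top-T_2T_2^\top .$$
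Here $T_1$ and $T_2$ are lower triangular Toeplitz, with first columns $(1,D_1,\dots,D_{M-1})$ and $(D_M,\dots,D_1)$. In particular, $S$ is quadratic in $D$, and $S_{MM}=1-D_M^2$.

Define $L=S^{-1}N$, so that $L_j=\langle E,w^j/D\rangle$, and define $J(\sigma,\kappa)=\sigma q-s\kappa$. Primes on $S$ denote derivatives in $\theta$.

**Lemma 2.2.** *On $\mathcal K$ we have $g=L^\top SL$ and $c\|L\|\le\operatorname{res}_\Theta\le C\|L\|$. For $x\in\mathcal P^2$,*
$$dg[x]=2\langle L,Jx\rangle-L^\top S'[x]L,\qquad d^2g[x,x]\ge-L^\top S''[x,x]L .$$

*Proof.* We have
$$g=N^\top S^{-1}N=\max_Y\big(2\langle Y,N\rangle-Y^\top SY\big),$$
with the maximum attained at $Y=L$. The function of $\theta$ obtained by freezing $Y=L$ touches $g$ from below. Since $N$ is affine in $\theta$, both derivative statements follow.

For $j\ge1$, let $\lambda_j=\langle E,w^j/D\rangle$ and $\mu_j=\langle E,w^j/\hat q\rangle$. Put $D^\sharp=w^MD(1/w)$. The function $\bar ED^\sharp w^j=w^{M+j}N(1/w)$ is a polynomial vanishing at $0$. Hence both sequences obey the linear recurrence with characteristic polynomial $D^\sharp$.

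The roots of $D^\sharp$ lie in the unit disc. So the $j$th term of either sequence is at most $Cj^M$ times the largest of its first $M$ terms. Finally,
$$\mu_j=\sum_iq_i\lambda_{j+i},\qquad \lambda_j=\sum_i(1/q)_i\,\mu_{j+i},$$
and the coefficients of $1/q$ decay geometrically. This compares $\|L\|$ with the residual. ∎

### 2.2 Raising the degree of the target

Let $\Theta=(s,q)$ be stable and coprime, of degree $\nu<n$. Define
$$\Theta_\varepsilon=(s_\varepsilon,q_\varepsilon)=(s,q)+\varepsilon w^{\nu+1}(q_\nu,-s_\nu).$$
For small $\varepsilon>0$, this pair is stable and has degree $\nu+1$. It is also coprime. Indeed, a common zero would be one of the finitely many zeros of $s_\nu s+q_\nu q$, and $(s,q)\ne(0,0)$ at each of those points.

Apply Section 2.1 to $\Theta_\varepsilon$, so that $M=n+\nu+1$, and write $g_\varepsilon$ for its risk. Split $L=(L',\ell)$, where $\ell$ is the last entry, and set
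$$\Delta=\|L'\|+\varepsilon|\ell| .$$

**Lemma 2.3.** *There are constants $\delta_0,c,C$, independent of small $\varepsilon$, such that the following hold at every $\theta\in\mathcal K$ with $\|L\|\le\delta_0$.*

1. $c\Delta\le\|\nabla g_\varepsilon\|\le C\|L\|$.
2. $\sqrt{g_\varepsilon}\le C\|L\|$ *and* $\|L\|\le\min\{C(\varepsilon+\Delta),\,\Delta/\varepsilon\}$.
3. $\nabla^2g_\varepsilon\succeq-C\|L\|\Delta\,\mathrm{Id}$.
4. $|dg_\varepsilon[s_\varepsilon v,q_\varepsilon v]|\le C\|L\|\Delta\|v\|$ *for $v\in\mathcal P$ of degree less than $n-\nu$.*

*Proof.* Since $D_M=-\varepsilon s_\nu\hat q_n$, the first and second derivatives of $S_{MM}$ are $O(\varepsilon^2)$. The other entries of $S$ have bounded derivatives. Thus, in unit directions,
$$|L^\top S'L|+|L^\top S''L|\le C(\|L'\|\|L\|+\varepsilon^2\ell^2)\le C\|L\|\Delta .\tag{2.1}$$
This proves (3). It also proves (4), because $J_\varepsilon(s_\varepsilon v,q_\varepsilon v)=0$.

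By coprimality, the kernel of $J_0(\sigma,\kappa)=\sigma q-s\kappa$ consists of the pairs $(sv,qv)$ with $v\in\mathcal P$ and $\deg v\le n-\nu$. Counting dimensions shows that $J_0$ maps onto the span of $w,\dots,w^{M-1}$. With $e=w^n(s_\nu,q_\nu)$, we have
$$J_\varepsilon^\top L=J_0^\top L'-\varepsilon\ell e+O(\varepsilon\|L'\|).$$
The vector $e$ is not in the range of $J_0^\top$, since its inner product with the kernel element $w^{n-\nu}(s,q)$ is $s_\nu^2+q_\nu^2>0$. Therefore $\|J_\varepsilon^\top L\|\ge c\Delta$. Together with (2.1), this proves (1) when $\delta_0$ is small.

The last row of $SL=N$ has $N_M=O(\varepsilon)$ and $S_{MM}=1-O(\varepsilon^2)$. Hence $|\ell|\le C(\varepsilon+\|L'\|)$. The remaining bounds in (2) are immediate. ∎

## 3 Steering the cancelled factor

We now construct a target of degree at most $n/3+1$ and determine which of its exact models the flow approaches.

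### 3.1 A first-order target with infinitely many states

For small $\beta>0$, let
$$s_0=\beta(1+z),\qquad q_0=1-\beta^2z .$$
On the unit circle,
$$|s_0|^2+|q_0|^2=\Lambda:=(1+\beta^2)^2 .\tag{3.1}$$

Let $\mathcal A$ be the Banach algebra of real Laurent series with norm $\|H\|_{\mathcal A}=\sum_j2^{|j|}|H_j|$. Conjugation and frequency projections are contractions on $\mathcal A$. With $F=X/Y-s_0/q_0$, consider
$$\dot X=-P_{\ge0}(F/\bar Y),\qquad \dot Y=P_{\ge1}(F\bar X/\bar Y^2),\qquad (X,Y)(0)=(0,1).\tag{3.2}$$

**Lemma 3.1.** *For small $\beta$, equation (3.2) has a solution for all $t\ge0$. In the norm of $\mathcal A$, with absolute constants,*
$$X=O(\beta),\qquad Y=1+O(\beta^2),\qquad (\dot X,\dot Y)=O(e^{-t/2}).$$
*The solution converges to $(s_0U,q_0U)$, where $U$ is a power series with $U(0)=1$ and*
$$U=1+\tfrac12\beta^2z+O(\beta^4).$$

*Proof.* Initially $\|F\|_{\mathcal A}\le4\beta$. As long as $\|F\|_{\mathcal A}\le5\beta e^{-t/2}$, we have $X/Y=O(\beta)$. Integrating the equation for $Y$ then gives $Y=1+O(\beta^2)$.

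Since $F$ is a power series, $P_{\ge0}F=F$. The identity $\dot F=(\dot X-(X/Y)\dot Y)/Y$ therefore yields
$$\|\dot F+F\|_{\mathcal A}\le C\beta^2\|F\|_{\mathcal A}.$$
By Grönwall's inequality, $\|F\|_{\mathcal A}\le4\beta e^{-t/2}$. So all these bounds persist.

Variation of constants gives $F=-e^{-t}s_0+O(\beta^3e^{-t/2})$, and hence $X/Y=(1-e^{-t})s_0+O(\beta^3)$. Because $P_{\ge1}|s_0|^2=\beta^2z$,
$$\dot Y=-e^{-t}(1-e^{-t})\beta^2z+O(\beta^4e^{-t/2}).$$
Thus $Y(\infty)=1-\frac12\beta^2z+O(\beta^4)$. Take $U=Y(\infty)/q_0$. ∎

By (3.1), the shortest exact model has $U=1$. The flow misses it because its denominator moves only about half of the way from $1$ to $q_0$.

### 3.2 Amplifying the discrepancy

Let $v=w+\dots+w^k$, with $k\ge2$. The next lemma is due to Landau (1913).

**Lemma 3.2.** *There is a finite Blaschke product $I$ with real coefficients such that $I(0)=0$ and $\langle I,v\rangle\le-\frac14\log k$.*

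*Proof.* Let $K=\sum_{j<k}b_jw^j$ be the truncated series of $(1-w)^{-1/2}$. Its coefficients are positive and strictly decreasing, so $K$ has no zero in the closed disc. Put $I=-w^kK(1/w)/K(w)$.

We have $K^2=(1-w)^{-1}+O(w^k)$. Hence $\langle I,v\rangle$ is the coefficient of $w^k$ in $IK^2$, which equals $-\sum_{j<k}b_j^2$. Finally, $b_0=1$ and $b_j^2\ge1/(4j)$. ∎

The Dirichlet kernel satisfies $\int|v|\le C\log k$. Therefore
$$\langle U\circ I,v\rangle\le-\beta^2\big(\tfrac18-C\beta^2\big)\log k .$$
Fix $\beta$ small, with $3\beta<\gamma$ and $\Lambda\le1.1$. Then fix $k$ so large that
$$\langle U\circ I,v\rangle\le-4 .\tag{3.3}$$

### 3.3 Returning to finitely many states

Let $P$ and $u$ be the Taylor polynomials of $I$ and $U\circ I$, both truncated at degree $\lfloor n/3\rfloor$. Define
$$\Theta_1=(s,q)=\big(\beta w(1+P),\ 1-\beta^2P\big),\qquad \theta^*=(su,qu).$$
The pair $\Theta_1$ is coprime, since a common zero would require both $P=-1$ and $P=\beta^{-2}$. For large $n$ it is stable, and $\theta^*$ has degree at most $n$.

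**Lemma 3.3.** *For all large $n$, the flow for $\Theta_1$ from the zero initialization exists for all time. It eventually stays in the ball $\|\theta-\theta^*\|\le1/n$, which is a compact subset of $\Omega$, and its risk tends to zero.*

*Proof.* Constants here may depend on $\beta$ and $k$, but not on $n$.

On the circle, $|I|=1$. Positive powers of $I$ have only positive frequencies, and negative powers have only negative ones. So composition with $I$ commutes with conjugation, $P_{\ge0}$ and $P_{\ge1}$. Consequently
$$\theta^\circ(t)=\big(w\,X(t)\circ I,\ Y(t)\circ I\big)$$
solves (1.2), with $\Pi$ replaced by $P_{\ge1}$ and $G$ replaced by $G^\circ=w\,(s_0/q_0)\circ I$.

On some annulus around the circle, $I$ is analytic and $1/2<|I|<2$. Thus the $j$th Fourier coefficient of $H\circ I$ is at most $\|H\|_{\mathcal A}e^{-c|j|}$. It follows that each of the following is $O(e^{-cn})$ in both norms, uniformly in $t$:

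- the parts of $\theta^\circ$ and $\dot\theta^\circ$ above degree $n$;
- the difference $G-G^\circ$;
- the difference $\theta^*-\theta^\circ(\infty)$.

The expressions inside the projections in (1.2) are pointwise Lipschitz functions of $(\hat s,\hat q,G)$ when $|\hat s|,|G|\le1$ and $|\hat q|\ge1/2$. Put $\varrho=\theta-\theta^\circ$. As long as $\|\varrho\|_\infty\le1/4$, the model is stable and
$$\|\dot\varrho\|\le C\|\varrho\|+Ce^{-cn},\qquad \|\varrho\|_\infty\le\sqrt n\,\|\varrho\|+Ce^{-cn}.$$
By Grönwall's inequality, $\varrho$ remains exponentially small in $n$ until time $t_1=4\log n$. Lemma 3.1 then gives $\|\theta(t_1)-\theta^*\|=O(n^{-2})$.

We have $\|qu-1\|_\infty\le1/10$. On the ball in the statement, $\|\hat q-qu\|_\infty\le n^{-1/2}$. So $\hat q$ is stable there, and $\Re(qu/\hat q)\ge1/2$. By (1.3),
$$\frac d{dt}\|\theta-\theta^*\|^2\le-g(\theta).$$
The flow therefore stays in the ball, and its nonincreasing risk is integrable. ∎

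## 4 Collisions from the zero initialization

We track the low coefficients of the cancelled factor through the linear functional
$$\Phi_\Theta(\theta)=\langle\hat s,sv\rangle+\langle\hat q,qv\rangle .$$
At an exact model,
$$\Phi_\Theta(su,qu)=\int(|s|^2+|q|^2)\,u\bar v .\tag{4.1}$$

**Definition 4.1.** A stable coprime pair $\Theta$ with $\|G\|<1$ is *$b$-reachable* if the following holds for every $\delta>0$. For all targets $\Theta'$ sufficiently near $\Theta$, and all initial points sufficiently near the zero initialization, the flow for $\Theta'$ either collides or visits a point with
$$\operatorname{res}_{\Theta'}(\theta)\le\delta,\qquad \Phi_\Theta(\theta)\le b .$$

We always take these neighborhoods small enough that the flows stay in $\mathcal K$.

For large $n$, the pair $\Theta_1$ is $(-3)$-reachable. Indeed, (3.1), (3.3) and (4.1) give $\Phi_{\Theta_1}\le-4+o(1)$ on the ball of Lemma 3.3, as $n\to\infty$. On that compact ball the residual tends to zero with the risk. Continuous dependence over a finite time handles nearby targets and initial points.

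**Lemma 4.2.** *Let $\Theta$ be $b$-reachable, of degree $\nu<n-k$. For every $\xi>0$, the pair $\Theta_\varepsilon$ is $(b+\xi)$-reachable for all sufficiently small $\varepsilon>0$.*

*Proof.* Constants depend only on $n$, $k$ and $\Theta$. Choose $\delta$ small in terms of these data and $\xi$. Take the neighborhoods that Definition 4.1 supplies for $\delta$. Let $\varepsilon\le\delta$ be small enough that $\Theta_\varepsilon$ lies in the interior of the target neighborhood.

Given $\delta'\in(0,1)$, consider targets $\Theta'$ in that neighborhood with $\|\Theta'-\Theta_\varepsilon\|\le\eta$, where $\eta$ is a sufficiently small multiple of $\varepsilon\delta'^2$. Write $g=g_{\Theta'}$, and keep $g_\varepsilon$, $L$ and $\Delta$ as in Section 2.2.

Suppose that the flow does not collide. At some time $t_0$ it has $\operatorname{res}_{\Theta'}\le\delta$ and $\Phi_\Theta\le b$. By Lemmas 2.1 and 2.2, $\|L(t_0)\|\le C\delta$. Also $|\Phi_{\Theta_\varepsilon}-\Phi_\Theta|\le C\varepsilon$ on $\mathcal K$, so we are done if the residual is already at most $\delta'$.

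Otherwise, let $[t_0,t_1)$ be the maximal interval on which $\operatorname{res}_{\Theta'}>\delta'$ and $\|L\|<\delta_0$. On this interval, $\|L\|\ge c\delta'$ and $\Delta\ge c\varepsilon\delta'$. The $O(\eta)$ errors of Lemma 2.1 are thus negligible against both $\Delta$ and $\|L\|\Delta$. Writing $Z=\|\nabla g\|=2\|\dot\theta\|$, Lemma 2.3 gives
$$c\Delta\le Z\le C\|L\|,\qquad \dot g_\varepsilon\le-c\Delta Z,\qquad \nabla^2g\succeq-C\|L\|Z\,\mathrm{Id},\qquad |\dot\Phi_{\Theta_\varepsilon}|\le C\|L\|Z .\tag{4.2}$$

We first bound the length of the trajectory. By Lemma 2.3(2), $\Delta\ge c\varepsilon\sqrt{g_\varepsilon}$ always. Moreover, $\Delta\ge c\sqrt{g_\varepsilon}$ whenever $\sqrt{g_\varepsilon}\ge C_1\varepsilon$, for a suitable constant $C_1$. Hence
$$\int_{t_0}^{t_1}Z\,dt\le C\int_0^{g_\varepsilon(\theta(t_0))}\frac{dy}{\sqrt y}+C\int_0^{(C_1\varepsilon)^2}\frac{dy}{\varepsilon\sqrt y}\le C .\tag{4.3}$$
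This bound is independent of $\varepsilon$.

Next, the Hessian bound in (4.2) gives $\frac d{dt}\log Z\le C\|L\|Z$. By (4.3), $Z\le CZ(t_0)\le C\delta$ throughout the interval. Therefore
$$\|L\|\le C(\varepsilon+Z)\le C\delta<\delta_0/2 .$$
Since $Z\ge c\varepsilon\delta'$, inequality (4.3) forces $t_1<\infty$. The interval can only end because the residual reaches $\delta'$.

Finally, (4.2) and (4.3) show that $\Phi_{\Theta_\varepsilon}$ changes by at most $C\delta$ on the interval. Its final value is at most $b+C\delta\le b+\xi$. ∎

*Proof of Theorem 1.1.* Start from $\Theta_1$ and apply Lemma 4.2 repeatedly with $\xi=1/n$. We obtain a $(-2)$-reachable pair $\Theta=(s,q)$ of degree $n-k$, as close to $\Theta_1$ as we wish. For large $n$ we may therefore assume that $\|s\|_\infty<\gamma$, $\|q-1\|_\infty<\gamma$, and
$$\big\||s|^2+|q|^2-\Lambda\big\|_\infty\le\frac{1}{4\cdot2^k\sqrt k}.$$

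We claim that, for small $\delta$ and $\Theta'$ near $\Theta$, no point of $\mathcal K$ satisfies both $\operatorname{res}_{\Theta'}\le\delta$ and $\Phi_\Theta\le-2$.

Suppose otherwise. By Lemma 2.1, there is a convergent sequence in $\mathcal K$ with $\operatorname{res}_\Theta\to0$ and $\Phi_\Theta\le-2$. Along it, $L\to0$ and hence $N=SL\to0$. By coprimality, the limit is $(su,qu)$ for some $u$ with $u(0)=1$ and $\deg u\le k$.

As a limit of stable polynomials, $qu$ has no zero in the open disc. Thus $u(1)\ge0$ and $\|u\|\le2^k$. Since $\langle u,v\rangle=u(1)-1$, formula (4.1) gives
$$\Phi_\Theta(su,qu)\ge\Lambda(u(1)-1)-\tfrac14>-2,$$
a contradiction.

By Definition 4.1, the flow must therefore collide for all targets near $\Theta$ and all initial points near the zero initialization. The minimal systems form an open dense subset of these targets. For them, Lemma 1.4 shows that the limiting risk is positive. ∎

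## 5 Collisions from large initializations

When the readout is large, the risk is dominated by $h(x,q)=\|x/q\|^2$. In this section $q$ denotes the denominator of the model.

Let $\mathfrak m(x)=\exp\int\log|x|$ be the Mahler measure. It is continuous in the coefficients. It satisfies $2^{-n}\|x\|\le\mathfrak m(x)\le\|x\|$, with equality on the right only for monomials. We write $\nabla^\perp$ for the component of $\nabla_x$ orthogonal to $x$.

**Lemma 5.1.** *There is a constant $C_n$ such that, for $x\in\mathcal P$ with $\|x\|=1$ and every stable $q$,*
$$|h-\mathfrak m(x)^2|\le C_n\|\nabla_qh\|,\qquad 1-h\le C_n\big(\|\nabla^\perp h\|+\|\nabla_qh\|\big).$$

*Proof.* Let $\eta=\|\nabla_qh\|$ and $\psi=|x/q|^2$. We first show that $\psi$ is uniformly close to its mean $h$.

The function $qP_{\ge1}\psi$ has no frequencies below $1$ or above $n$. So $P_{\ge1}\psi=\kappa_0/q$ for some $\kappa_0\in\mathcal P$, and
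$$dh[\kappa]=-2\langle\kappa_0/q,\kappa/q\rangle .$$
Put $q^\sharp=w^nq(1/w)$ and $B_q=q^\sharp/q$. For $|\zeta|=1$, the reproducing kernel of the complexified space $\mathcal P/q$ at $\zeta$ is $\kappa_\zeta/q$, where
$$\kappa_\zeta(w)=w\bar\zeta\;\frac{q(w)-\overline{B_q(\zeta)}\,q^\sharp(w)}{1-w\bar\zeta}.$$
This polynomial has coefficients of modulus at most $2^{n+1}$. Hence $|\kappa_0(\zeta)/q(\zeta)|\le C\eta$, and
$$\|\psi-h\|_\infty\le C\eta .\tag{5.1}$$
Since $\int\log\psi=\log\mathfrak m(x)^2$, the first claim follows.

For the second claim we may assume that $\eta$ is small. As $h\ge4^{-n}$, inequality (5.1) then shows that $x$ has no zero on the circle. Factor $x=x_{\rm in}x_{\rm out}$, where $x_{\rm in}$ is monic of degree $j$ and contains the zeros inside the disc. Define
$$W=w^jx_{\rm in}(1/w)\,x_{\rm out},\qquad x_\tau=e^{j\tau}x_{\rm in}(e^{-\tau}w)\,x_{\rm out}(e^\tau w),\qquad q_\tau=q(e^\tau w).$$
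On the circle, $|x_\tau(w)|=|W(e^\tau w)|$. Also $|W(0)|=\mathfrak m(x)$.

The velocities of $x_\tau$ and $q_\tau$ at $\tau=0$ are bounded in terms of $n$. For $x_\tau$, the velocity is a sum of at most $n$ polynomials of Mahler measure at most $1$. At $\tau=0$,
$$\frac d{d\tau}\|x_\tau\|^2=2\sum_iiW_i^2\ge2(1-\mathfrak m(x)^2).$$

The function $H=W/q$ has no zeros or poles in the closed disc. Its argument therefore has total change zero around the circle, and total variation at most $4\pi n$. Since $|H|^2=\psi$, inequality (5.1) gives, at $\tau=0$,
$$\frac d{d\tau}h(x_\tau,q_\tau)=2\sum_iiH_i^2=\frac1\pi\oint(\psi-h)\,d\arg H\le C\eta .$$

On the other hand, $\nabla_xh=\nabla^\perp h+2hx$. So the same derivative is at least
$$2h(1-\mathfrak m(x)^2)-C\big(\|\nabla^\perp h\|+\eta\big).$$
Combine these two bounds with $h\ge4^{-n}$ and the first claim. ∎

*Proof of Theorem 1.2.* Write $\hat s=Rx$ and
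$$\phi=\frac{g-\|G\|^2}{R^2}=h-\frac2R\langle x/q,G\rangle .$$
The flow becomes $\dot x=-\frac12\nabla_x\phi$ and $\dot q=-\frac12R^2\nabla_q\phi$.

Since $g$ decreases, $h$ and $x$ are bounded uniformly in $t$ and $R\ge1$. As in Lemma 2.1, $\phi-h$ and its gradient are $O(1/R)$. The energy identity gives
$$\int\big(\|\nabla_x\phi\|^2+R^2\|\nabla_q\phi\|^2\big)\,dt\le C .\tag{5.2}$$

Let $\mu=\phi/\|x\|^2$. We have $\langle x,\nabla_x\phi\rangle=2\phi+O(1/R)$. Hence, as long as $\|x\|$ exceeds a fixed positive number,
$$\dot\mu=-\frac{\|\nabla^\perp\phi\|^2+R^2\|\nabla_q\phi\|^2}{2\|x\|^2}+O(1/R),\qquad \frac d{dt}\log\|x\|=-\mu+O(1/R).\tag{5.3}$$

Fix a time $t_0$, to be chosen below, and let $\mu_0=h(x_0,\hat q_0)/\|x_0\|^2$. For large $R$, a continuity argument based on (5.3) gives
$$\mu\le\mu_0+1,\qquad \|x\|\ge\|x_0\|e^{-(\mu_0+2)t_0}$$
until time $t_0$ or a collision, whichever comes first. As $h\ge4^{-n}\|x\|^2$, the risk is at least $cR^2$ during this period.

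Suppose that there is no collision before $t_0$. Write $\mathfrak m(x_0)^2/\|x_0\|^2=1-3b$, where $b>0$ because $x_0$ is not a monomial. By (5.2), there is a time $t_1\le1/R$ at which both $\|\nabla_q\phi\|$ and $\|x-x_0\|$ are $O(R^{-1/2})$. The first claim of Lemma 5.1 gives $\mu(t_1)<1-2b$ for large $R$.

While $\mu\le1-2b$, we have $h(x/\|x\|,q)\le1-b$. By the second claim, one of the two gradients at $(x/\|x\|,q)$ has norm at least $b/(2C_n)$. Thus (5.3) gives
$$\dot\mu\le-c_0:=-\frac{b^2}{16C_n^2}$$
for large $R$.

The constant $c_0$ does not depend on $t_0$, so we may take $t_0=2+2/c_0$. Then $\mu$ falls below $-1$ before time $t_0$. This contradicts $\mu\ge-O(1/R)$. ∎

## 6 Crossing the boundary at a finite horizon

Put $z=w^{n-1}$, and consider the models
$$\hat s=w(x+yz),\qquad \hat q=1-az .$$
For the target of Theorem 1.3, their errors are supported on indices congruent to $1$ modulo $n-1$. Since $n\ge3$, the derivative of $\hat G$ in any other coordinate is supported on a different residue class. This family is therefore invariant under the flow.

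Let $m=2i-1$, $\omega_*=1-1/T$, and $\omega_j=(n-1)(m+1-j)/T$ for $0\le j\le m$. For large $m$ we have $\omega_0\ge0.9$ and $\omega_m\ge1/(m+3)$. Define
$$r=y+ax,\qquad F(a)=\sum_{j=0}^m\omega_ja^{2j},\qquad K(a)=\sum_{j=0}^m\omega_j(-a/2)^j,\qquad \rho=rF-K .$$
Then $f^0=\sum_j\omega_j4^{-j}$, and
$$f_T-f^0=\omega_*x^2+r^2F-2rK=\omega_*x^2+\frac{\rho^2-K^2}{F}.\tag{6.1}$$
With $b=\frac12r^2F'-rK'$, the flow is
$$\dot x=-\omega_*x-a\rho,\qquad \dot y=-\rho,\qquad \dot a=-x\rho-b .\tag{6.2}$$
It exists for all time because $f_T$ is a nonnegative polynomial.

**Lemma 6.1.** *The following hold for large $m$, uniformly in $n$.*

1. *If $0\le a\le6$ and $|\rho|\le3$, then $r$, $b$ and $\vartheta=(rF'-K')/F$ are bounded by an absolute constant.*
2. *$0<K\le1$ on $[0,2]$, and $K\le-1/8$ on $[4.5,\infty)$.*
3. *For $a\ge2$, both $1/F$ and $\big(\sum_j\omega_j(a/2)^j\big)^2/F$ are at most $\operatorname{poly}(m)\,4^{-m}$.*

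*Proof.* The weights are log-concave, so $\omega_l\omega_{j-l}\ge\omega_0\omega_j$. Comparing coefficients gives $F'\le2aF^2/\omega_0$. For $a\le3/2$, the functions $K$ and $K'$ are bounded, and (1) follows from $r=(\rho+K)/F$.

For $a\ge3/2$, we have
$$F\ge\frac{a^{2m}}{m+3},\qquad F'\le\frac{2mF}a,\qquad |K|,|K'|\le(m+1)^2\max(1,a/2)^m .$$
These give the rest of (1). The same estimates give (3).

For (2), the terms of $K$ alternate and decrease in modulus when $a\le2$. When $a\ge4.5$, pair each even index $j$ with $j+1$ and use $\omega_j\le2\omega_{j+1}$. Every pair is negative, and the first is at most $-\omega_1/4$. ∎

*Proof of Theorem 1.3.* We take $R$ large and then $m$ large. The flow starts at $(x,y,a)=(R,-R/2,0)$ and goes through four stages.

**The poles find the zeros.** Suppose that $-R/2\le r\le-1$, that $a\ge0$, and that $x$ and $y$ are within $R/100$ of their initial values. Then $a\le0.52$, so $0.9\le F\le2$ and $F'\le2$. By (6.2),
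$$\dot a=|r|\big(xF+\tfrac12rF'-K'\big)+xK\ge|r|R/4 .$$
Also $|\dot x|+|\dot y|\le C\dot a$, and so $\dot r=\dot y+a\dot x+x\dot a>0$.

Since $a$ can increase by at most $0.52$, the variables $x$ and $y$ move by only $O(1)$. The assumptions therefore persist until $r=-1$, which occurs within time $O(1/R)$. At that time $|\rho|\le3$.

**The cancelled pairs cross the circle.** Differentiating $\rho$ gives
$$\dot\rho/F=-\big(1+a^2+x(x+\vartheta)\big)\rho-\omega_*ax-(x+\vartheta)b .$$
While $x\ge R/11$ and $0\le a\le6$, the first term dominates at $|\rho|=3$, by Lemma 6.1(1). Hence $|\rho|\le3$ persists, and $r=O(1)$. For bounded times, (6.2) then gives
$$x=Re^{-\omega_*t}+O(1),\qquad y=-\frac R2+O(1),\qquad a=\frac{r-y}x=\tfrac12e^{\omega_*t}+O(1/R).$$
These formulas keep $x$ and $a$ in the stated range until $t_1=(\log10)/\omega_*<3$. At that time, $x_1=R/10+O(1)$ and $a_1=5+O(1/R)$. From now on $R$ is fixed, and $o(1)$ refers to $m\to\infty$.

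**The poles stay outside for a long time.** Let $Y=y^2+a^2$. The operator $y\partial_y+a\partial_a$ multiplies $ra^j$ by $j+1$, so
$$\dot Y=-2\sum_j(j+1)\,\omega_j\,ra^j\big(ra^j-(-1/2)^j\big).$$
While $a\ge4$, substituting $r=(\rho+K)/F$ and using Lemma 6.1(3) gives
$$|\dot Y|\le\operatorname{poly}(m)\,4^{-m}(1+\rho^2).$$
Moreover, $\int\rho^2dt=\int\dot y^2dt\le CR^2$. Thus $Y$ changes by $o(1)$ during $[t_1,t_1+2^m]$, as long as $a\ge4$.

The risk bounds $r^2F$, so $r=o(1)$ and $Y=a^2(1+x^2)+o(1)$. The monotonicity of the risk also gives $x^2\le x_1^2+C$, with $C$ independent of $R$. Consequently
$$\frac{a_1^2(1+x_1^2)}{1+x_1^2+C}-o(1)\le a^2\le a_1^2(1+x_1^2)+o(1).$$
It follows that $4.5\le a\le R$ on the whole interval $[t_1,t_1+2^m]$.

**The poles cannot return.** Put $V=f_T-f^0$. On this interval, (6.1) and (6.2) give
$$\dot V\le-2\big((\omega_*x+a\rho)^2+\rho^2\big)\le-c\,(V+K^2/F).$$
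By Lemma 6.1(2), $K^2/F\ge e^{-Cm}$ there. So $V$ becomes negative by time $t_1+O(m)$, and it stays negative forever.

By (6.1), $V<0$ is impossible where $K(a)=0$. Since $K$ has a zero between $2$ and $4.5$, we conclude that $a>2$ for all $t\ge t_1$. The spectral radius of the model is $a^{1/(n-1)}$, which proves the first claim.

Finally, for $t\ge t_1$, Lemma 6.1(3) gives
$$V\ge-K^2/F\ge-\operatorname{poly}(m)\,4^{-m}.$$
By monotonicity, the same bound holds at earlier times. ∎

## References

- L. Baratchart, M. Cardelli and M. Olivi. Identification and rational $L^2$ approximation: a gradient algorithm. *Automatica* 27, 1991.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- I. Gohberg and A. Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs. *Matematicheskie Issledovaniya* 7, 1972.
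- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018. arXiv:1609.05191.
- A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.
- R. Kumaresan. On the zeros of the linear prediction-error filter for deterministic signals. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 31, 1983.
- E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik* 21, 1913.
- K. Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
- J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019. arXiv:1805.10369.
- T. Söderström and P. Stoica. Some properties of the output error method. *Automatica* 18, 1982.
- Y. Tang, Y. Zheng and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Mathematical Programming* 202, 2023.
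- J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang and R. Tedrake. Globally convergent policy search for output estimation. *NeurIPS*, 2022.
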